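# Correlated z-values: how much of the correlation penalty is unavoidable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efron (2010) showed that the empirical cdf of $N$ correlated z-values carries a variance penalty of order $\alpha^2$, the mean square correlation. We determine how much of this penalty any estimator must pay. Each z-value is modeled as an effect plus Gaussian noise. The effects are i.i.d., independent of the noise, and have a bounded fourth moment. The noise variances are at most 2, and at most 1 on average. The mean correlation is $O(1/N)$; otherwise it is added to the upper bounds. Nothing else is assumed about the noise covariance $\Sigma$.

Given one independent array of pure noise and any working covariance matrix $S$ with bounded diagonal, we estimate the marginal cdf with integrated squared error $O\{1/N+\|(\Sigma-S)_+\|_F^2/N^2\}$. Thus only the correlation that $S$ fails to account for is penalized. When $\Sigma$ is unknown and there are $n\ge\log N$ noise arrays, such as the residuals of a replicated experiment, the minimax risk is of exact order $1/N+\min(\alpha^2,1/n)$. With all variances exactly 1, the same rate is proved when $N\le n^2$.

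*Key words:* correlation penalty, rms correlation, empirical Bayes, minimax risk, null arrays, Mehler's identity

## 1 Introduction

A large-scale study typically reduces each of its $N$ cases to a single score $z_j$. False discovery rates, Tweedie's formula and other empirical Bayes methods then depend on an estimate of the marginal distribution of the scores. Let $F$ be its right-sided cdf, $f$ its density, and $\hat F(x)=\#\{z_j\ge x\}/N$. For correlated normal variates with unit variances and negligible mean correlation, Efron (2010) derived the approximation

$$\operatorname{Var}\hat F(x)\doteq \frac{F(x)\{1-F(x)\}}{N}+\frac{\alpha^2 f'(x)^2}{2},\tag{1.1}$$

where $\alpha$ is the root mean square (rms) of the pairwise correlations. The second term, his *correlation penalty*, does not decrease with $N$. In his leukemia example $N=7128$ and $\alpha\doteq.11$, so $\alpha^2$ is roughly ninety times $1/N$.

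Formula (1.1) describes one estimator. We ask whether the penalty belongs to that estimator or to the problem itself.

The model is

$$z=\mu+\varepsilon,\qquad \mu_1,\dots,\mu_N\overset{\rm iid}{\sim}G,\qquad \varepsilon,e_1,\dots,e_n\overset{\rm iid}{\sim}\mathcal N_N(0,\Sigma),\tag{1.2}$$

with $\mu$ independent of the Gaussian vectors, $N\ge2$ and $n\ge1$. We observe $z$ and the *null arrays* $e_1,\dots,e_n$. A two-sample Gaussian experiment with $n+2$ microarrays has this form: $z$ is the scaled difference of means, and the null arrays are orthonormal residual contrasts.

The law $G$ ranges over the class $\mathcal G$ of all distributions with fourth central moment at most $b^2$, for a fixed $b\ge4$. This includes two-groups models with an atom at zero. The target and the risk are

$$F(x)=\Pr\{\mu_1+\mathcal N(0,1)\ge x\},\qquad \mathcal R(\tilde F)=E\int\{\tilde F(x)-F(x)\}^2dx.\tag{1.3}$$

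If $\Sigma$ is a correlation matrix then $F=E\hat F$, and the quadratic term of Mehler's expansion shows that $\mathcal R(\hat F)\ge\frac12\alpha^2\int f'^2$. For general $\Sigma$ we write $\alpha(\Sigma)$ for the rms of its off-diagonal entries.

Our basic result is that one estimator $\tilde F$ satisfies, for every $\Sigma$ with $\operatorname{tr}\Sigma\le N$,

$$\mathcal R(\tilde F)\le C\left\{\frac1N+\bar\rho+\frac{\|(\Sigma-S)_+\|^2}{N^2}\right\}.\tag{1.4}$$

The ingredients are as follows.

- $S$ is any positive semidefinite working matrix with bounded diagonal, chosen independently of $z$ and $e_1$. It need not be close to $\Sigma$.
- $(\Sigma-S)_+$ is $\Sigma-S$ with its negative eigenvalues replaced by zero, and $\|\cdot\|$ is the Frobenius norm. With $S=0$ and unit variances the last term is Efron's $\alpha^2$, up to $1/N$. With $S\succeq\Sigma$ it vanishes.
- $\bar\rho=\mathbf 1'\Sigma\mathbf 1/N^2$ is the mean covariance, which (1.1) also neglects. It affects only the location of $\tilde F$.

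Sections 2 and 3 prove (1.4). Section 4 builds $S$ from the null arrays. If the variances are at most 2, the last term of (1.4) can then be replaced by

$$\beta_n^2=\frac1{N^2}\sum_j\min(\lambda_j,N/n)^2\le\frac1n,\tag{1.5}$$

where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$. In effect, Efron's penalty is recomputed with every eigenvalue capped at $N/n$.

Section 5 gives the matching lower bound. Over such matrices with $\bar\rho\le2/N$ and $\alpha(\Sigma)\le\alpha$, and for $n\ge\log N$,

$$\text{minimax risk}\ \asymp\ \frac1N+\min\left(\alpha^2,\frac1n\right).\tag{1.6}$$

So in the worst case the penalty is unavoidable with fewer than about $1/\alpha^2$ arrays. Beyond that point it gives way to $1/n$, however strong the correlation. Section 6 contains remarks and deferred proofs, and Section 7 is a summary.

The behavior of $\hat F$ itself has been studied further by Schwartzman and Lin (2011), Azriel and Schwartzman (2015) and Delattre and Roquain (2016). Sun and Stephens (2018) fit the realized distortion of the noise histogram together with $G$. Leek and Storey (2008), Friguet, Kloareg and Causeur (2009) and Fan, Han and Gu (2012) remove factors from the noise for the purposes of testing. Our filter is a ridge version of that idea, but we assume neither a factor model nor an eigenvalue gap.

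The closest result is that of Han and Zhang (2026); see also Chen, Deb and Ignatiadis (2026). With i.i.d. effects and known variances, they show that maximum likelihood ignoring the correlations has squared Hellinger error $\lambda_1/N$ up to logarithms, and that this is the worst-case rate given $\lambda_1$. In our different loss, both $\bar\rho$ and $\beta_n^2$ are at most $\lambda_1/N$, and both can tend to zero while $\lambda_1/N$ stays of order 1. Fan, Guan, Shen and Wu (2023) and Fan, Shen, Wang and Wu (2026) estimate a prior in linear models, where the design, and hence the dependence, is known. The latter paper also faces the need to deconvolve $G$ from itself, which arises in Section 3.

Two devices below are borrowed. Dividing by an empirical characteristic function of pure noise goes back to Diggle and Hall (1993) and Neumann (1997). The contraction argument uses a mean-square version of the Fourier metric of Gabetta, Toscani and Wennberg (1995).

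## 2 Filtering correlated normal variates

Fix a positive semidefinite $S$ with all $S_{jj}\le L$, and suppose $\operatorname{tr}\Sigma\le N$. Throughout, $C$ and $c$ are positive constants depending only on $b$ and $L$. We write $\|\cdot\|_{\rm op}$ for the operator norm and $\|X\|_2=(E|X|^2)^{1/2}$ for random variables.

Let $2(4L+1)\le s\le N$ and $h=(4L+1)/s$. Define

$$P=I-\mathbf 1\mathbf 1'/N,\qquad S_c=PSP,\qquad M=sP(S_c+sI)^{-1},\tag{2.1}$$

$$B=\operatorname{diag}(M)^{-1}M,\qquad A=I-B,\qquad \Gamma=B\Sigma B'.\tag{2.2}$$

Multiplication by $M$ centers $z$ and subtracts a ridge prediction of its noise. The rescaling in $B$ gives $z_j$ coefficient 1 in $(Bz)_j$. The filtered noise has covariance $\Gamma$.

**Lemma 1.** *We have $B\mathbf 1=0$, $A_{jj}=0$ and $\|B\|_{\rm op}\le2$. Every row sum and column sum of $(A_{jl}^2)$ is at most $4h$. Moreover, for some $\delta\in[0,1]$,*

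$$\operatorname{tr}\Gamma/N\le1-\delta+6h,\qquad \|\Gamma\|^2\le32sN\delta+16\|(\Sigma-S)_+\|^2.\tag{2.3}$$

*Proof.* Put $Q=(S_c+sI)^{-1}$. It commutes with $P$, so $M$ is symmetric, $0\preceq M\preceq P$, and $P-M=S_cQ\preceq S_c/s$.

The diagonal of $S_c$ is at most $4L$. Hence $H=I-M$ satisfies
$$\sum_lH_{jl}^2\le H_{jj}\le 1/N+4L/s\le h\le1/2.$$
Since $M_{jj}\ge1-h$ and $A_{jl}=H_{jl}/M_{jj}$ for $j\ne l$, the first assertions follow.

Let $\delta=\operatorname{tr}\{\Sigma(P-M)\}/N$. Then $\operatorname{tr}(M\Sigma M)\le\operatorname{tr}(\Sigma M)\le N(1-\delta)$. Together with $(1-h)^{-2}\le1+6h$, this gives the trace bound.

Next let $\Delta=(\Sigma-S)_+$ and $Y=\|M^{1/2}\Sigma M^{1/2}\|\ge\|M\Sigma M\|$. We have $\Sigma\preceq S+\Delta$ and $MSM=s^2QS_cQ\preceq s(P-M)$. Therefore
$$Y^2=\operatorname{tr}(M\Sigma M\Sigma)\le\operatorname{tr}(\Sigma MSM)+\operatorname{tr}(M\Sigma M\Delta)\le sN\delta+Y\|\Delta\|.$$
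So $Y^2\le2sN\delta+\|\Delta\|^2$. Finally $\|\Gamma\|\le4Y$. ∎

The same $\delta$ occurs in both parts of (2.3). If the filter leaves behind correlation that $S$ accounts for, it must also have lowered the average noise variance. That gain will offset the remaining correlation.

## 3 Estimating the distribution of the effects

Let $\theta$ be the mean of $G$, and let $\psi$ be the characteristic function of $\mu_1-\theta$. Because $B\mathbf 1=0$, we may take $\theta=0$ when analyzing the estimate of $\psi$.

Each frequency $t$ has its own filter. Put

$$T=\sqrt{1+t^2},\qquad \gamma=t^2/T^2,\qquad s=KT^{8/3},\tag{3.1}$$

where $K\ge4b(4L+1)$ will be chosen later. Until then, no constant depends on $K$. Note that $hT^2\le1/(4b)$.

Fix $t$ with $s\le N$ and write
$$r=Bz=\nu+\eta,\qquad \nu=B\mu,\quad\eta=B\varepsilon,\qquad y=Be_1.$$
The vectors $\nu,\eta,y$ are independent, and both $\eta$ and $y$ are $\mathcal N(0,\Gamma)$.

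Filtering creates two difficulties. The variances $\sigma_j^2=\Gamma_{jj}$ are unknown, and each effect is contaminated by the others:

$$Ee^{it\nu_j}=\psi(t)m_j,\qquad m_j=\prod_{l\ne j}\psi(-tA_{jl}).\tag{3.2}$$

The contamination is limited. Since $|\psi(u)-1|\le bu^2/2$, Lemma 1 gives $|m_j-1|\le2bht^2\le1/2$. It also gives $|tA_{jl}|\le1$.

The null array takes care of the variances. Define

$$w(y)=1-\gamma\cos y,\qquad k(y)=\cos ty-\gamma\cos Ty,\tag{3.3}$$

and write $k_j=k(y_j)$. Whatever $\sigma_j$ may be,

$$\bar k_j\equiv Ek_j=(1-\gamma e^{-\sigma_j^2/2})e^{-t^2\sigma_j^2/2}=Ew(y_j)\cdot Ee^{it\eta_j}.\tag{3.4}$$

We will estimate $\psi(t)$ by a ratio of the form $U/V$, where

$$U=\frac1N\sum_jw(y_j)e^{itr_j},\qquad V=\frac1N\sum_jm_jk_j(1+itr_j).\tag{3.5}$$

The weight $w$ damps cases with little noise. The factor $1+itr_j$ cancels the part of $U$ that is linear in $\eta$. For the moment we treat the $m_j$ as known.

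We need one consequence of Mehler's identity. Suppose $q_j=q_j(\eta_j,y_j)$ has mean zero and is uncorrelated with $\eta_j$ and $y_j$. Its Hermite expansion then begins in degree 2, so

$$|Eq_j\overline{q_l}|\le\frac{\Gamma_{jl}^2}{\sigma_j^2\sigma_l^2}\|q_j\|_2\|q_l\|_2.\tag{3.6}$$

Cases with $\sigma_j=0$ have $q_j=0$ and can be ignored in (3.6).

Elementary trigonometry gives

$$|\cos ty-\cos Ty|\le\min(y^2/2,|y|/T),\qquad k(y)=(1-\gamma)\cos ty+\gamma(\cos ty-\cos Ty).\tag{3.7}$$

Hence $k(0)=T^{-2}$ and $|k(y)-k(0)|\le\min(y^2,2|y|/T)$. Since $k$ is even, (3.4) and (3.6) yield

$$0<\bar k_j\le\min\left(1,\frac2{T^2}\right),\qquad Ek_j^2\le\frac{C(1+\sigma_j^2)}{T^2},\qquad|\operatorname{cov}(k_j,k_l)|\le\min\left(3\Gamma_{jl}^2,\frac{4|\Gamma_{jl}|}{T^2}\right).\tag{3.8}$$

The next lemma controls the randomness of the effects. It is proved in Remark A.

**Lemma 2.** *Let $\xi_j=e^{it\nu_j}-\psi(t)m_j$ and $\zeta_j=\xi_j-it\psi(t)m_j\nu_j$. Then $E|\xi_j|^2\le C\gamma$, and for all $x\in\mathbb C^N$,*

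$$E\Big|\sum x_j\zeta_j\Big|^2\le C\gamma t^2|x|^2,\qquad E\Big|\sum x_j\xi_j\Big|^2\le Ct^2|x|^2.\tag{3.9}$$

Put $v^2=(N+\|\Gamma\|^2)/N^2$.

**Lemma 3.** *$\|U-\psi(t)V\|_2\le C\gamma v$.*

*Proof.* Let $q_j=w(y_j)e^{it\eta_j}-k_j(1+it\eta_j)$. Then

$$N\{U-\psi(t)V\}=\sum_je^{it\nu_j}q_j+\sum_jk_j\zeta_j+it\sum_jk_j\xi_j\eta_j.\tag{3.10}$$

*First sum.* By (3.4), $Eq_j=E\eta_jq_j=0$, and $Ey_jq_j=0$ by evenness. Also $q_j$ equals
$$(1-\gamma)\{e^{it\eta_j}-(1+it\eta_j)\cos ty_j\}+\gamma\{(1-\cos y_j)e^{it\eta_j}-(\cos ty_j-\cos Ty_j)(1+it\eta_j)\}.$$
The first bracket has modulus at most $t^2(\eta_j^2+y_j^2)$. By (3.7), the second has modulus at most $y_j^2+|y_j\eta_j|$. Since $(1-\gamma)t^2=\gamma$, we get $\|q_j\|_2\le C\gamma\sigma_j^2$. Conditioning on $\nu$ and applying (3.6) bounds the second moment of the sum by $C\gamma^2\|\Gamma\|^2$.

*Second sum.* Condition on $y$. By (3.8), (3.9) and $\operatorname{tr}\Gamma\le4N$, the second moment is at most $C\gamma t^2\sum Ek_j^2\le C\gamma^2N$.

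*Third sum.* Let $J_{jl}=E\xi_j\overline{\xi_l}$. Lemma 2 gives $|J_{jl}|\le C\gamma$ and $\|J\|\le Ct^2\sqrt N$. By independence and (3.8), the second moment is
$$t^2\sum_{j,l}E(k_jk_l)J_{jl}\Gamma_{jl}\le4t^2\sum_{j,l}\left(\frac1{T^4}+\frac{|\Gamma_{jl}|}{T^2}\right)|J_{jl}\Gamma_{jl}|\le C\gamma^2\left(\sqrt N\|\Gamma\|+\|\Gamma\|^2\right).$$
Adding the three bounds proves the lemma. ∎

The size of the denominator is governed by $D=\sum\bar k_j/N\le1$.

**Lemma 4.** *We have*

$$D\ge c\exp(-t^2/2+t^2\delta/4).\tag{3.11}$$

*The event $\mathcal E=\{|V|\ge D/4,\ |r|^2/N\le9+8b\}$ fails with probability at most $Cv^2/D^2$.*

*Proof.* Let $x_0=\max(1/2,\operatorname{tr}\Gamma/N)$ and $u_j=t^2(x_0-\sigma_j^2)/2$. We claim that

$$(1-\gamma e^{-\sigma_j^2/2})e^{u_j}\ge c(1+u_j).\tag{3.12}$$

If $\sigma_j^2\ge1/4$, the first factor is at least $1-e^{-1/8}$ and the claim is immediate. If $\sigma_j^2<1/4$, then $u_j\ge t^2/8$, so the first factor is at least $T^{-2}\ge(1+8u_j)^{-1}$. The claim then follows from $e^u\ge c(1+u)(1+8u)$ for $u\ge0$.

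The $u_j$ have a nonnegative average, so (3.4) and (3.12) give $D\ge ce^{-t^2x_0/2}$. By Lemma 1, $x_0\le1-\delta/2+6h$. As $ht^2$ is bounded, this proves (3.11).

Now write $V=V_0+V_1+V_2$, where
$$V_0=\frac1N\sum m_j\bar k_j,\qquad V_1=\frac{it}N\sum m_j\bar k_j\eta_j,\qquad V_2=\frac1N\sum m_j\{(k_j-\bar k_j)(1+itr_j)+it\bar k_j\nu_j\}.$$
Since $|m_j-1|\le1/2$, we have $\operatorname{Re}V_0\ge D/2$.

The variable $V_1$ is Gaussian, with $E|V_1|^2\le t^2\|\Gamma\|\sum\bar k_j^2/N^2\le2vD$ by (3.8). Hence $E|V_1|^4\le12v^2D^2$.

For $V_2$, use (3.8) and $\|\operatorname{cov}(r)\|\le\|\Gamma\|+4b\sqrt N$ to get
$$N^2E|V_2|^2\le2\sum_{j,l}|\operatorname{cov}(k_j,k_l)|(1+t^2|Er_jr_l|)+8bt^2\sum_j\bar k_j^2\le CN^2v^2.$$
Markov's inequality now gives $\Pr\{|V_1|+|V_2|>D/4\}\le Cv^2/D^2$.

Finally $|r|^2/N\le(2|\eta|^2+8|\mu|^2)/N$. The right side has mean at most $8+8b$ and variance at most $Cv^2$, so Chebyshev's inequality applies. ∎

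It remains to estimate the $m_j$. They involve $\psi$ only on $[-1,1]$, which suggests an iteration. Let
$$\mathcal D_t=\{\zeta\in\mathbb C:|\zeta|\le1,\ |\zeta-1|\le bt^2/2\}.$$
This convex set contains $\psi(t)$ and has diameter at most $C\gamma$.

Start from $\psi_0\equiv1$. Given $\psi_a$, let $V^{(a)}$ be $V$ with $m_j$ replaced by $m_j^{(a)}=\prod_{l\ne j}\psi_a(-tA_{jl})$. Set

$$\psi_{a+1}(t)=\text{the point of }\mathcal D_t\text{ nearest to }U/V^{(a)}.\tag{3.13}$$

If $s>N$ or $V^{(a)}=0$, set $\psi_{a+1}(t)=1$ instead. Let $\tilde\psi=\psi_{\lceil\log_2N\rceil+1}$, and with $\Phi$ the standard normal cdf define

$$\tilde F_c(x)=1-\Phi(x)+\frac1{2\pi}\int e^{-itx}\,\frac{\tilde\psi(t)-1}{it}\,e^{-t^2/2}dt,\qquad\tilde F(x)=\tilde F_c(x-\bar z).\tag{3.14}$$

These functions are real, since $\tilde\psi(-t)=\overline{\tilde\psi(t)}$. With $\psi$ in place of $\tilde\psi$, the first formula gives the centered target $F_c(x)=F(x+\theta)$.

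**Theorem 1.** *Assume model (1.2), with $G\in\mathcal G$ and $\operatorname{tr}\Sigma\le N$. Let $S\succeq0$ be fixed, with diagonal at most $L$, and put*
$$\kappa^2=\frac1N+\frac{\|(\Sigma-S)_+\|^2}{N^2}.$$
*For a suitable $K=K(b,L)$,*

$$\|\tilde\psi(t)-\psi(t)\|_2\le C\kappa\,\gamma\,T^{1/3}e^{t^2/2}\quad\text{for all }t,\tag{3.15}$$

$$E\int(\tilde F_c-F_c)^2dx\le C\kappa^2,\qquad\mathcal R(\tilde F)\le C(\kappa^2+\bar\rho).\tag{3.16}$$

*If $S$ is random and independent of $(z,e_1)$, the same holds with $\kappa^2$ replaced by its expectation.*

*Proof.* Let $d_a=\sup_{0<|u|\le1}\|\psi_a(u)-\psi(u)\|_2/u^2$, so that $d_0\le b/2$. Fix $t$ with $s\le N$.

All factors of $m_j$ and $m_j^{(a)}$ have modulus at most 1, and they are evaluated at nonrandom points of $[-1,1]$. Minkowski's inequality therefore gives

$$\|m_j^{(a)}-m_j\|_2\le d_a\sum_lt^2A_{jl}^2\le4ht^2d_a.\tag{3.17}$$

This step does not require $\psi_a$ to be independent of the data at frequency $t$.

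On $\mathcal E$ we have

$$|\psi_{a+1}(t)-\psi(t)|\le\frac{16}D\left\{|U-\psi(t)V|+|V^{(a)}-V|\right\}.\tag{3.18}$$

Indeed, if $|V^{(a)}-V|\le D/8$ then $|V^{(a)}|\ge D/8$, and projection onto $\mathcal D_t$ does not increase the error. Otherwise the right side of (3.18) exceeds 2.

Also on $\mathcal E$, the bound $|k_j|\le2$ and the Cauchy–Schwarz inequality give
$$|V^{(a)}-V|\le CT\Big(\frac1N\sum_j|m_j^{(a)}-m_j|^2\Big)^{1/2}.$$
Off $\mathcal E$ the error is at most $C\gamma$. Lemmas 3 and 4 and (3.17) thus imply

$$\|\psi_{a+1}(t)-\psi(t)\|_2\le C(\gamma v+Tht^2d_a)/D.\tag{3.19}$$

Here the two roles of $\delta$ offset each other. By Lemma 1, (3.11) and $\delta e^{-t^2\delta/2}\le2/T^2$,
$$\frac{v^2}{D^2}\le Ce^{t^2}\left(\kappa^2+\frac sN\,\delta e^{-t^2\delta/2}\right)\le CK\kappa^2T^{2/3}e^{t^2}.$$
Moreover $Tht^2=(4L+1)\gamma T^{1/3}/K$. So there is a constant $C_0$, not depending on $K$, such that

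$$\|\psi_{a+1}(t)-\psi(t)\|_2\le C_0\,\gamma T^{1/3}e^{t^2/2}\left(\sqrt K\kappa+d_a/K\right).\tag{3.20}$$

This also holds when $s>N$. In that case the error is at most $C\gamma\le C\gamma\sqrt{s/N}\le C\gamma\sqrt K\,T^{4/3}\kappa$, and $T\le e^{t^2/2}$.

Applying (3.20) for $|t|\le1$ gives $d_{a+1}\le2C_0(\sqrt K\kappa+d_a/K)$. Choose $K=\max\{4b(4L+1),4C_0\}$. Then $d_{a+1}\le C\kappa+d_a/2$, so $d_a\le C\kappa$ at $a=\lceil\log_2N\rceil$. One more application of (3.20) proves (3.15).

By Plancherel's identity,
$$E\int(\tilde F_c-F_c)^2dx=\frac1{2\pi}\int\|\tilde\psi(t)-\psi(t)\|_2^2\,\frac{e^{-t^2}}{t^2}\,dt\le C\kappa^2\int\frac{t^2\,dt}{T^{10/3}},$$
and the last integral is finite. Shifting by $\bar z$ instead of $\theta$ adds at most $|\bar z-\theta|(\int f^2)^{1/2}\le|\bar z-\theta|$ to the $L^2(dx)$ error, and $E(\bar z-\theta)^2\le b/N+\bar\rho$. This proves (3.16). For random $S$, condition on $S$. ∎

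## 4 Applications

Any independent estimate of $\Sigma$ that is positive semidefinite with bounded diagonal can be inserted in Theorem 1. It could come from a reference panel, a spatial model or an earlier study. Since overestimation is not penalized, an inflated sample covariance matrix also works, even when $n$ is far smaller than $N$.

Let $\hat\Sigma=(n-1)^{-1}\sum_{l=2}^ne_le_l'$. Take $S$ to be $8\hat\Sigma$, with row $j$ and column $j$ set to zero whenever $\hat\Sigma_{jj}>4$. If $n=1$, take $S=0$. Then $S\succeq0$ and we may use $L=32$.

**Lemma 5.** *If $\operatorname{tr}\Sigma\le N$ and all $\Sigma_{jj}\le2$, this choice satisfies $E\|(\Sigma-S)_+\|^2\le CN^2\beta_n^2$, with $\beta_n$ as in (1.5).*

The proof is in Remark B. We have $\sum\min(\lambda_j,N/n)^2\le(N/n)\operatorname{tr}\Sigma$ and $\|\Sigma\|^2\le4N+N^2\alpha(\Sigma)^2$, so Theorem 1 gives the following.

**Theorem 2.** *Assume model (1.2), with $G\in\mathcal G$, $\operatorname{tr}\Sigma\le N$ and all $\Sigma_{jj}\le2$. For all $N\ge2$ and $n\ge1$, the estimator just described, which uses no further knowledge of $\Sigma$, satisfies*

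$$\mathcal R(\tilde F)\le C\left(\frac1N+\bar\rho+\beta_n^2\right)\le C'\left\{\frac1N+\bar\rho+\min\left(\alpha(\Sigma)^2,\frac1n\right)\right\}.\tag{4.1}$$

The first bound can be much smaller than the second. If $\Sigma$ has $q$ eigenvalues of arbitrary size and the others are bounded, then $\beta_n^2\le q/n^2+O(1/N)$. If $\lambda_j\asymp Nj^{-a}$ with $a>1$, then $\beta_n^2=O(n^{-2+1/a})$, although $\|\Sigma\|/N$ does not tend to zero.

When $\Sigma$ is known, the minimax risk can be found for each matrix separately. We use the two-point method (Tsybakov, 2009, Ch. 2): if two hypotheses with targets $F_0$ and $F_1$ generate data within total variation distance $1/2$, every estimator has risk at least $\int(F_0-F_1)^2/16$ under one of them.

**Corollary 1.** *Let $\Sigma$ be known, with $\operatorname{tr}\Sigma\le N$ and all $\Sigma_{jj}\le2$. Put $N_{\rm eff}=\mathbf 1'(I+\Sigma)^{-1}\mathbf 1$. Then*

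$$\inf_{\tilde F}\sup_{G\in\mathcal G}\mathcal R(\tilde F)\asymp1/N_{\rm eff},\tag{4.2}$$

*with constants depending only on $b$. In particular the risk is of order $1/N$ whenever $\bar\rho=O(1/N)$, whatever the value of $\alpha(\Sigma)$.*

*Proof.* Use $S=\Sigma$. In (3.14), replace $\bar z$ by $\mathbf 1'(I+\Sigma)^{-1}z/N_{\rm eff}$, which is unbiased for $\theta$ with variance at most $b/N_{\rm eff}$. Since $N_{\rm eff}\le N$, the upper bound follows.

For the lower bound, compare $G=\mathcal N(0,1)$ with $G=\mathcal N(N_{\rm eff}^{-1/2},1)$. The Kullback–Leibler divergence of the data is $1/2$, so the total variation distance is at most $1/2$. Since $N_{\rm eff}\ge1/2$, we have $\int(F_0-F_1)^2\ge c/N_{\rm eff}$.

The last assertion follows from $1/N_{\rm eff}\le1/N+\bar\rho$, a case of the Cauchy–Schwarz inequality. ∎

False discovery rates require pointwise accuracy, and local ones require densities.

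**Corollary 2.** *Under the assumptions of Theorem 1, for each integer $p\ge0$ the $p$th derivatives satisfy*

$$E\sup_x|\tilde F^{(p)}(x)-F^{(p)}(x)|^2\le C_p\left\{\kappa^2(\log N)^{p+1/3}+\bar\rho\right\}.\tag{4.3}$$

*Proof.* The supremum error of $\tilde F_c^{(p)}$ is at most $\int|t|^{p-1}|\tilde\psi-\psi|e^{-t^2/2}dt$. Apply Minkowski's inequality, using (3.15) for $t^2\le2\log N$ and $|\tilde\psi-\psi|\le2$ elsewhere. The shift contributes at most $C_p|\bar z-\theta|$. ∎

For a given null proportion $p_0$, with $\varphi=\Phi'$, the quantities $\mathrm{Fdr}=p_0(1-\Phi)/F$ and $\mathrm{fdr}=p_0\varphi/f$ are smooth functions of $F$ and $f$. Tweedie's estimate $x+f'/f$ is a smooth function of $f$ and $f'$. Their plug-in estimates therefore inherit the rates (4.3), in probability, on any set where the denominators are bounded away from zero.

## 5 The unavoidable part of the penalty

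For $0\le\alpha\le1$, let $\mathcal C(\alpha)$ be the class of covariance matrices satisfying

$$\operatorname{tr}\Sigma\le N,\qquad\max_j\Sigma_{jj}\le2,\qquad\bar\rho\le2/N,\qquad\alpha(\Sigma)\le\alpha.\tag{5.1}$$

**Theorem 3.** *In model (1.2) with $\Sigma$ unknown and $n\ge\log N$,*

$$\inf_{\tilde F}\ \sup_{G\in\mathcal G,\ \Sigma\in\mathcal C(\alpha)}\mathcal R(\tilde F)\ \asymp\ \frac1N+\min\left(\alpha^2,\frac1n\right),\tag{5.2}$$

*with constants depending only on $b$. The same conclusion holds over the correlation matrices in $\mathcal C(\alpha)$ if, in place of $n\ge\log N$, we assume $Nn\le\max(n,\alpha^{-2})^3$. The latter condition holds whenever $N\le n^2$.*

*Proof.* The upper bound is Theorem 2. The lower bound $c/N$ is Corollary 1 at $\Sigma=I$. So assume $\alpha>0$.

The idea is to spread the correlation over more factors than there are arrays. The null arrays then cannot reveal the realized size of the factors in $z$, and that size is confounded with the variance of $G$.

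Let $d=\lceil400\max(n,\alpha^{-2})\rceil$ and $p=n+1$. Draw a random covariance matrix

$$\Sigma=\sigma^2I+\tfrac12\Lambda\Lambda',\tag{5.3}$$

where $\Lambda$ is $N\times d$ with i.i.d. rows $u_j$. We use two versions.

- (a) For the first assertion, $u_j\sim\mathcal N(0,I/d)$ and $\sigma^2=\frac12(1-15/\sqrt{Nd})$.
- (b) For the second, $u_j$ is uniform on the unit sphere and $\sigma^2=\frac12$, so that $\Sigma$ is a correlation matrix.

In both versions $\Sigma\in\mathcal C(\alpha)$ with probability at least $.98$. First, $E\alpha(\Sigma)^2=1/(4d)\le\alpha^2/1600$. Second, $|\sum u_j|^2$ has mean $N$ and variance at most $2N^2/d$, so $\bar\rho>2/N$ has probability at most $1/(2d)$. The other two conditions in (5.1) are automatic in (b). In (a), Chebyshev's inequality bounds the probability of $\operatorname{tr}\Sigma>N$ by $2/225$. A variance exceeds 2 with probability at most $N\Pr\{\chi_d^2>3d\}\le Ne^{-.45d}\le e^{-179}$, because $n\ge\log N$.

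We compare $G_0=\mathcal N(0,1)$ with $G_1=\mathcal N(0,1+\omega)$, where $\omega=c_0/\sqrt d$ and $c_0$ is a small absolute constant. Both lie in $\mathcal G$, and their targets satisfy

$$\int(F_0-F_1)^2dx\ge c\omega^2\ge c'\min(\alpha^2,1/n).\tag{5.4}$$

The noise in the $N\times p$ data matrix $(z,e_1,\dots,e_n)$ can be written as $\Lambda W/\sqrt2$ plus independent $\mathcal N(0,\sigma^2)$ entries, where $W$ is a $d\times p$ standard Gaussian matrix. Condition on $W$ and integrate out $\Lambda$. If $G=\mathcal N(0,\tau^2)$, rotation invariance shows that the rows are i.i.d. with the law $\mathcal Q(\Omega,\tau^2)$ of

$$\Omega^{1/2}X+\mathcal N_p(0,\sigma^2I+\tau^2E_{11}),\qquad\Omega=W'W/(2d).\tag{5.5}$$

Here $X$ consists of the first $p$ coordinates of $\sqrt d\,u_1$, independent of the normal term. The matrix $E_{11}$ has a 1 in its top left entry and zeros elsewhere.

Regress the first column of $W$ on the other $n$. This shows that $2d\,\Omega_{11}$ is a function of the other entries of $\Omega$ plus a $\chi^2_{d-n}$ variable independent of them. The $\chi^2_{d-n}$ density is unimodal and bounded by $C/\sqrt d$. The laws of $\Omega$ and $\Omega+\omega E_{11}$ are therefore within total variation distance $C\omega\sqrt d=Cc_0$.

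Consequently the data under $G_0$ are within $Cc_0$ of the mixture over $\Omega$ of $\mathcal Q(\Omega+\omega E_{11},1)^{\otimes N}$. Under $G_1$ they follow the mixture of $\mathcal Q(\Omega,1+\omega)^{\otimes N}$. In version (a), $X$ is standard normal and these two mixtures are identical. In version (b), Remark C shows that

$$\mathrm{TV}\left\{\mathcal Q(\Omega+\omega E_{11},1)^{\otimes N},\ \mathcal Q(\Omega,1+\omega)^{\otimes N}\right\}\le\frac{\omega\sqrt{Np/2}}d.\tag{5.6}$$

This is at most $c_0$ when $Nn\le d^3$. In either version we can fix $c_0$ so that the two data distributions are within distance $1/2$.

Suppose an estimator has risk at most $\mathcal R^*$ over the class. Test between the hypotheses by choosing the nearer of $F_0$ and $F_1$. Each error probability is at most $.02+4\mathcal R^*/\int(F_0-F_1)^2$, while their sum is at least $1/2$. By (5.4), $\mathcal R^*\ge c\min(\alpha^2,1/n)$. ∎

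## 6 Remarks

**A. Proof of Lemma 2.** We have $E|\xi_j|^2\le\min(1,t^2\operatorname{Var}\nu_j)\le C\gamma$. Regard $Z=\sum x_j\zeta_j$ as a function of $\mu$. It has mean zero and partial derivatives $Z_l=it\sum_jx_jB_{jl}\xi_j$. Hence
$$\sum_lE|Z_l|^2\le4t^2\sum_j|x_j|^2E|\xi_j|^2\le C\gamma t^2|x|^2.$$

Now change $\mu_l$ by an amount $u$. Treating the term $j=l$ separately, we see that $Z_l$ changes by at most $(1+|u|)\pi_l$, where
$$\pi_l=2|t|\min(1,|t|)\,|x_l|+t^2\sum_j|x_j|A_{jl}^2.$$
By Lemma 1 and Schur's test, the matrix $(A_{jl}^2)$ has operator norm at most $4h$. Since $4ht^2\le\gamma\le|t|\sqrt\gamma$, we get $\sum\pi_l^2\le C\gamma t^2|x|^2$.

Let $Z^{(l)}$ and $Z_l^{(l)}$ denote $Z$ and $Z_l$ evaluated with $\mu_l$ set to zero. Then
$$|Z-Z^{(l)}|\le|\mu_l|\{|Z_l^{(l)}|+(1+|\mu_l|)\pi_l\},\qquad|Z_l^{(l)}|\le|Z_l|+(1+|\mu_l|)\pi_l.$$
Because $Z_l^{(l)}$ is independent of $\mu_l$ and $E\mu_l^4\le b^2$, it follows that $E|Z-Z^{(l)}|^2\le C(E|Z_l|^2+\pi_l^2)$.

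The inequality of Efron and Stein (1981), in the form $\operatorname{Var}Z\le\sum_lE|Z-Z^{(l)}|^2$, gives the first bound in (3.9). The second follows from the first and $\operatorname{cov}(\nu)\preceq4bI$. ∎

**B. Proof of Lemma 5.** Weyl's inequality gives $\|(\Sigma-S)_+\|\le\|\Sigma\|\le N$ for every $S\succeq0$. This settles the case $\lambda_1\le N/n$, which includes $n=1$. Otherwise $\beta_n\ge1/n$. With $m=n-1$, it then suffices to prove the bound $CN^2(\beta_n^2+e^{-cm})$.

We use two standard facts about standard Gaussian matrices $W$, each valid with probability at least $1-e^{-u^2/2}$.

- If $W$ is $m\times q$ with $q\le m$, its least singular value is at least $\sqrt m-\sqrt q-u$ (Davidson and Szarek, 2001, Theorem II.13).
- If $W$ is $m\times N$ and $R$ is fixed, then $\|WR\|_{\rm op}\le\|R\|+\|R\|_{\rm op}(\sqrt m+u)$ (Halko, Martinsson and Tropp, 2011, Propositions 10.1 and 10.3).

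Split $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ carries the eigenvalues above $16N/m$. Its rank is at most $m/16$. Write $m\hat\Sigma=\Sigma^{1/2}W'W\Sigma^{1/2}$ and take $u=\sqrt m/4$. With probability at least $1-2e^{-m/32}$, for all $x$,
$$|W\Sigma^{1/2}x|\ge|W\Sigma_1^{1/2}x|-|W\Sigma_2^{1/2}x|\ge\tfrac12\sqrt m\,|\Sigma_1^{1/2}x|-6\sqrt N|x|.$$
Thus $\Sigma_1\preceq8\hat\Sigma+288(N/m)I$, and so $\Sigma-8\hat\Sigma\preceq304(N/m)I$.

Since also $\Sigma-8\hat\Sigma\preceq\Sigma$, its $j$th eigenvalue is at most $\min(\lambda_j,608N/n)$ on this event. Therefore
$$E\|(\Sigma-8\hat\Sigma)_+\|^2\le CN^2(\beta_n^2+e^{-m/32}).$$

It remains to account for the deleted rows and columns. The norm of the positive part of a matrix is its distance from the negative semidefinite cone, so it is 1-Lipschitz. Each $\hat\Sigma_{jj}$ is stochastically smaller than $2\chi_m^2/m$. By the Cauchy–Schwarz inequality,
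$$E\|S-8\hat\Sigma\|^2\le128\sum_{j,l}E\big[\hat\Sigma_{jj}\hat\Sigma_{ll}\,1\{\hat\Sigma_{jj}>4\}\big]\le CN^2e^{-cm}.\qquad∎$$

**C. Proof of (5.6).** In version (b), $X$ has density proportional to $(d-|x|^2)_+^{(d-p)/2-1}$. For smooth $\chi$, integration by parts gives

$$E\{X\chi(X)\}=E\{g(X)\nabla\chi(X)\},\qquad g(x)=\frac{d-|x|^2}{d-p}.\tag{6.1}$$

Since $|X|^2/d\sim\mathrm{Beta}\{p/2,(d-p)/2\}$, we have $Eg=1$ and $\operatorname{Var}g=2p/\{(d-p)(d+2)\}\le4p/d^2$.

For $0\le u\le\omega$, let $R_u=\{\Omega+(\omega-u)E_{11}\}^{1/2}$. This is differentiable in $u$ because $\Omega$ is almost surely nonsingular. Let $\varphi_u$ be the density of $\mathcal N_p(0,\sigma^2I+(1+u)E_{11})$. The densities $q_u(x)=E\varphi_u(x-R_uX)$ form a path between the two row distributions in (5.6).

Differentiate in $u$, using $\dot\varphi_u=\frac12\partial_1^2\varphi_u$, identity (6.1) and $\dot R_uR_u+R_u\dot R_u=-E_{11}$. The result is
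$$\dot q_u(x)=\tfrac12E\big[\{1-g(X)\}\,\partial_1^2\varphi_u(x-R_uX)\big].$$
By the Cauchy–Schwarz inequality and $\int(\partial_1^2\varphi_u)^2/\varphi_u\le2$,
$$\int\dot q_u^2/q_u\le\tfrac12\operatorname{Var}g\le2p/d^2.$$
Hence $\sqrt{q_0}$ and $\sqrt{q_\omega}$ are within $L^2$ distance $\omega\sqrt{p/2}/d$. The total variation distance between the $N$-fold products is at most $\sqrt N$ times this. ∎

**D. The role of independent effects.** Independence of the $\mu_j$ is what distinguishes signal from correlated noise, and it cannot simply be dropped. Take $d$ independent cases with $G=\mathcal N(0,\tau^2)$. Copy each one $N/d$ times, effect and noise together, and reverse the sign of half the copies. Every marginal distribution is as in (1.2), with $\bar\rho=0$ and $\|\Sigma\|^2/N^2=1/d$. Yet there are only $d$ observations from which to estimate $\tau^2$. The risk is at least $c/d$ even if $\Sigma$ is known.

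**E. Variances.** The individual variances $\Sigma_{jj}$ need not be known. A known bound on their average suffices after rescaling, and $F$ then refers to noise of that variance. The matrices in version (a) of (5.3) have variances differing from 1 by only $O(d^{-1/2})$ in root mean square. We do not know whether (5.2) holds for exactly unit variances when $Nn$ is much larger than $\max(n,\alpha^{-2})^3$. Joint normality of the noise is assumed throughout, so the theorems do not directly cover z-values obtained from t-statistics.

**F. What is not claimed.** The results concern rates. We have not optimized the constants, studied the cost of computing (3.13), or tested the estimator on data. The leukemia study has $n=70$ and $1/\alpha^2\doteq80$, close to the transition in (5.2), where constants would decide the comparison with $\hat F$. For unknown $\Sigma$, the first bound in (4.1) is shown to be optimal over the classes $\mathcal C(\alpha)$, not for each individual spectrum.

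## 7 Summary

We have asked how accurately the marginal distribution of correlated z-values can be estimated, assuming Gaussian noise of bounded variance and i.i.d. effects with a bounded fourth moment. Apart from a location error governed by the mean correlation, the answer has four parts.

- A ridge filter built from any working covariance matrix leaves only the correlation that the matrix misses, together with a part that is offset by reduced noise variance (Section 2).
- One null array and a contraction argument recover the distribution from the filtered values. The penalty becomes $\|(\Sigma-S)_+\|^2/N^2$ (Section 3).
- With $n$ null arrays, the eigenvalues in Efron's penalty are capped at $N/n$. With $\Sigma$ known, the penalty disappears (Section 4).
- Over the class (5.1), with $n\ge\log N$, no estimator improves on the order $1/N+\min(\alpha^2,1/n)$ (Section 5).

The rms correlation therefore describes the attainable worst-case accuracy when replication is scarce. Once $n$ exceeds about $1/\alpha^2$, it describes only the cost of using the empirical cdf.
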